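# Normalization Passes and the Regularity of Attention: An $n^{1/4}$ Barrier for Score-Based Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Sigmoid attention drops the row reduction of softmax, and has been proposed as both faster and more regular. We determine how regularity depends on such reductions. We consider all position-free rules that normalize the $n\times n$ score matrix in $t$ parallel passes of arbitrary row and column reductions, and that can retrieve the value of an unambiguously matching key. Values are bounded, and query and key norms are at most a sufficiently large polylogarithmic $R$.

Up to factors $n^{o(1)}$, the best Lipschitz constant in the Frobenius norm is $n$ for $t=0$, $n^{1/2}$ for $t=1$, and $n^{1/4}$ for $t=2$. The improvement then stops: the optimum remains $n^{1/4}$ for all $2\le t=o(\log n)$, whereas $\lceil4\log n\rceil$ passes make it polylogarithmic. The lower bounds require head dimension at least $n+3$, or polylogarithmic head dimension if the rule clips its scores. The upper bounds hold in every dimension and are attained by rescaling sigmoid attention.

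Sequential computation avoids the barrier. A causal rule that handles queries one at a time, with one extra scalar per key, retrieves with Lipschitz constant $O(R\sqrt{\log n})$.

## 1 Introduction

Attention turns a matrix of query–key scores into a matrix of weights. Softmax does this with a reduction along each row. Sigmoid attention (Ramapuram et al., 2024) uses no reduction, and Sinkhorn attention (Sander et al., 2022) alternates reductions along rows and columns.

Reductions cost time, and Ramapuram et al. obtain a faster kernel by removing them. They also argue that the removal improves the Lipschitz constant, and later work builds on this argument (Sadashivaiah et al., 2026). Their bound is independent of the sequence length $n$ as long as every weight is $O(1/n)$. A layer in that regime averages its context and cannot read out a single token. Softmax with logits large enough to do so can have a constant of order $\sqrt n$ (Castin et al., 2024).

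We ask how regular an attention rule can be if it must be able to read out a token, and how many reductions this takes. We use the Frobenius norm, bounded values, and polylogarithmic query and key norms. The lower bounds concern position-free rules acting on the score matrix, under the norm and dimension condition of Sec. 2. **We prove four results:**

1. Retrieval without reductions forces a Lipschitz constant of order $n$. One pass of reductions allows $n^{1/2+o(1)}$ and no better (Sec. 3.1).
2. Every rule with $o(\log n)$ passes has constant at least $n^{1/4-o(1)}$, whatever the passes compute and however much they store (Sec. 3.2).
3. Sigmoid attention with one column reduction and one row reduction attains this exponent. With $O(\log n)$ passes the constant becomes polylogarithmic (Secs. 4.1 and 4.2).
4. A sequential causal rule has a polylogarithmic constant at the asymptotic cost of ordinary decoding (Sec. 4.3).

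The second result is the main one. The exponents $1,\frac12,\frac14$ suggest that a third pass should give $\frac18$. In fact, any fixed improvement on $\frac14$ needs as many passes, up to a constant factor, as removing the exponent altogether.

## 2 Attention with Normalization Passes

Let $n\ge4$, $R\ge1$ and $\ell=\lceil\log_2n\rceil$. Other logarithms are natural. An *input* consists of $Q,K\in\mathbb R^{n\times d}$ and $V\in\mathbb R^{n\times d_v}$ with rows satisfying
$$\|q_i\|\le R,\qquad \|k_j\|\le R,\qquad \|v_j\|\le1 .$$
The scores are $S=QK^\top$, with any temperature absorbed into $Q$ and $K$.

We write $\mathrm{Lip}(F)$ for the Lipschitz constant of a map $F(Q,K,V)\in\mathbb R^{n\times d_v}$ on this set, with the Frobenius norm on both sides. The corresponding self-attention layer $X\mapsto F(XW_q,XW_k,XW_v)$ has constant at most $\|[W_q\ W_k\ W_v]\|_2\,\mathrm{Lip}(F)$. Equality holds when the three matrices select the blocks of $X=[Q\ K\ V]$.

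**Definition 2.1 ($t$-pass rule).** Row $i$ has a state $\alpha_i$ and column $j$ has a state $\gamma_j$. All states start at a fixed constant. Pass $s$ computes
$$\alpha_i^s=\Phi_s\big(\alpha_i^{s-1},\{\!\{(S_{ij},\gamma_j^{s-1})\}\!\}_{j}\big),\qquad
\gamma_j^s=\Psi_s\big(\gamma_j^{s-1},\{\!\{(S_{ij},\alpha_i^{s-1})\}\!\}_{i}\big),$$
where double braces denote multisets. A *$t$-pass rule* outputs
$$F=PV,\qquad P_{ij}=\omega(S_{ij},\alpha_i^t,\gamma_j^t).$$
The state spaces and the functions $\Phi_s,\Psi_s,\omega$ are arbitrary and may depend on $n$. Weights may be negative.

Sigmoid and ReLU attention use no pass. Softmax, sparsemax and every other permutation-equivariant row normalization use one. So does a sigmoid whose bias is solved exactly in each row to make the weights sum to one. A sequence of $t$ Sinkhorn half-steps uses $t$ passes.

Our main lower bound covers a larger class. An *extended* $t$-pass rule starts from $\alpha_i^0=\|q_i\|$ and $\gamma_j^0=(\|k_j\|,v_j)$, and its output $F_i$ is any function of $\alpha_i^{t+1}$. The additional pass can perform the product $PV$, so this class contains all $t$-pass rules. It also allows cosine or squared-distance scores, value-dependent weights, and normalization of the output as in hybrid-norm.

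A constant map is perfectly regular, so we need a requirement that excludes it. Fix a margin $B\ge\log(8n)$.

**Definition 2.2 (Retrieval).** A pair $(i,j)$ is an *isolated match* if $S_{ij}\ge B$ and every other score in row $i$ or column $j$ is at most $-B$. A map $F$ *retrieves* if $\|F_i-v_j\|\le\frac12$ for every input and every isolated match $(i,j)$.

Nothing is required of a query that matches several keys or shares its key with another query. Softmax retrieves. So does sigmoid attention $WV$, where
$$W_{ij}=\mathrm{sigmoid}(S_{ij}+b),\qquad b\in[-\log n,0]. \tag{1}$$

Call a rule *clipped* if it first replaces each score by the nearest point of $[-B,B]$. Our lower bounds assume the following condition.

> **(H$_t$)** $R^2\ge(4t+11)B$, and either $d\ge n+3$, or the rule is clipped and $d\ge3+64(t+2)^4\log n$.

For $B=\log(8n)$ and $t\le\ell$, a radius $R$ of order $\log n$ suffices.

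## 3 Limits on the Regularity of Attention

We first treat rules with at most one pass, and then the general case.

### 3.1 Is Unnormalized Attention More Regular?

**Proposition 3.1.** *Let $F$ be a $t$-pass rule that retrieves, and assume (H$_t$). If $t=0$, then $\mathrm{Lip}(F)\ge n/2$. If $t=1$, then $\mathrm{Lip}(F)\ge\sqrt n/(48R)$.*

See App. C for the proof. The first bound applies to every element-wise activation, bias and length scaling. The second shows that softmax has the best exponent available in one pass.

This is consistent with Theorem 3.2 of Ramapuram et al. (2024). Their bound contains $n$ times the largest attention weight, which is of order $n$ once a token is retrieved.

### 3.2 Do More Passes Help?

A key that receives weight from many queries makes $\|P\|_2$ large. A column reduction can detect that key and damp it. A few queries can then influence the damping of many keys, so the correction has a sensitivity of its own. The next theorem shows that no short sequence of corrections removes the problem.

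**Theorem 3.2 (The $n^{1/4}$ barrier).** *Let $t<\ell$, let $F$ be an extended $t$-pass rule that retrieves, and assume (H$_t$). Then*
$$\mathrm{Lip}(F)\ \ge\ \frac{n^{1/4}}{16R}\binom{\ell+t+1}{t+1}^{-3/2}.$$

We describe the two main ideas here and give the proof in App. B.

**A recursion for influence.** We encode bipartite graphs as score matrices. Let $\Delta(X,Y)$ be the change in certain outputs of a graph $X$ when a graph $Y$ is attached to its boundary, and write $X*Y$ for the result. Now attach one $Y$ to two copies of $X$. The same graph arises by attaching a second $X$ to $X*Y$. Comparing the two descriptions gives
$$\Delta(X,Y)=\Delta(2X,Y)-\Delta(X*Y,X).$$
In the first term on the right, the same tokens influence twice as many outputs, so the Lipschitz bound is stronger. In the second, the attachment is one step farther from those outputs, and beyond distance $t+1$ it has no effect. Expanding repeatedly leaves only a binomial number of terms, each of them small.

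**Global statistics.** A reduction sees a whole row or column, so outputs also depend on unrelated parts of the input. We place all graphs of the recursion in a single input and compare their neighborhoods within that input. They then share the same global statistics.

### 3.3 The Optimal Exponent

**Theorem 3.3.** *Suppose $(4\ell+11)B\le R^2\le(\log n)^{O(1)}$ and $d\ge n+3$. Let $L_t$ be the infimum of $\mathrm{Lip}(F)$ over $t$-pass rules that retrieve. As $n\to\infty$:*

| Passes $t$ | $L_t$ | Attained by |
|---|---|---|
| $0$ | $n^{1+o(1)}$ | sigmoid attention |
| $1$ | $n^{1/2+o(1)}$ | sigmoid attention with capped row sums |
| $2\le t=o(\log n)$ | $n^{1/4+o(1)}$ | Sec. 4.1 |
| $t\ge\lceil4\log n\rceil$ | at most $(\log n)^{O(1)}$ | Sec. 4.2 |

*For each fixed $\varepsilon\in(0,\frac14)$, the least $t$ with $L_t\le n^\varepsilon$ is $\Theta(\log n)$. The same statements hold among clipped rules whenever $d\ge3+64(\ell+2)^4\log n$.*

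*Proof.* The upper bounds are Lemma D.1 and Theorems 4.1 and 4.2. Proposition 3.1 gives the first two lower bounds. If $t+1\le\tau\ell$ with $\tau\le1$, then
$$\binom{\ell+t+1}{t+1}\le\big(e(1+1/\tau)\big)^{\tau\ell}=n^{O(\tau\log(2/\tau))}.$$
The exponent tends to zero with $\tau$. Theorem 3.2 therefore gives the third lower bound. It also gives $L_t>n^\varepsilon$ for large $n$ when $\tau$ is a sufficiently small constant depending on $\varepsilon$. ∎

## 4 Regular Variants of Sigmoid Attention

The three rules below rescale the matrix $W$ of (1) using only row and column sums. Their bounds hold for all $d$, $d_v$ and $R\ge1$, with or without clipping. The proofs are in App. D.

### 4.1 Two Passes

We damp each column whose mass exceeds $\sqrt n$, and then cap each row sum at one:
$$D_{ij}=\sum_lW_{lj},\qquad U_{ij}=W_{ij}\min\Big(1,\frac n{D_{ij}^2}\Big),\qquad P_{ij}=\frac{U_{ij}}{\max(1,\sum_kU_{ik})}. \tag{2}$$
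This is a 2-pass rule. Its causal version sets $W_{ij}=U_{ij}=0$ for $j>i$ and uses the prefix sum $D_{ij}=\sum_{l\le i}W_{lj}$. For causal maps, retrieval refers to matches with $j\le i$.

**Theorem 4.1.** *Both versions of (2) retrieve and satisfy $\mathrm{Lip}(F)\le16R\,n^{1/4}$.*

The rule equals sigmoid attention whenever the row sums of $W$ are at most $1$ and its column sums are at most $\sqrt n$.

The proof uses the boundedness of the sigmoid. A column of mass $\sqrt n$ has at least $\sqrt n$ contributors, so no single query controls its damping. With exponential weights, one query could supply all of that mass.

### 4.2 Logarithmically Many Passes

We start from the $1/n$ scaling of Wortsman et al. (2023) and let each row and column undo it gradually. For $z=(a,c)\in\mathbb R^{2n}$, let $P(z)_{ij}=W_{ij}e^{a_i+c_j}$. Let $\mu(z)\in\mathbb R^{2n}$ list the row sums and then the column sums of $P(z)$. With all operations taken coordinate-wise, set
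$$z^0=-\tfrac12\log n,\qquad z^{s+1}=\min\Big(0,\ z^s+\frac{2-\mu(z^s)}4\Big). \tag{3}$$
The output is $F=P(z^T)V$ with $T=\lceil4\log n\rceil$.

**Theorem 4.2.** *The $T$-pass rule (3) retrieves and satisfies $\mathrm{Lip}(F)\le16R(T+1)$. If row $i$ and column $j$ of $W$ each sum to at most $3/2$, then $P(z^T)_{ij}=W_{ij}$.*

The bound applies to the finite iteration and does not require it to have converged.

### 4.3 Sequential Decoding

A decoder handles queries one at a time, so each key can record the attention it has already received. Use the causal $W$, set $c^1=0\in\mathbb R^n$, and for $i=1,\dots,n$ compute
$$U_{ij}=W_{ij}e^{c^i_j},\qquad P_{ij}=\frac{U_{ij}}{\max(1,\sum_kU_{ik})},\qquad c^{i+1}_j=c^i_j-P_{ij}. \tag{4}$$

**Theorem 4.3.** *The causal map $F=PV$ defined by (4) retrieves and satisfies $\mathrm{Lip}(F)\le5R\sqrt{\log(2n+1)}$.*

This adds one scalar per cached key and a constant number of operations per score. It uses the order of the queries and takes $n$ dependent steps, so Theorem 3.2 does not apply to it.

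## 5 Related Work

Earlier Lipschitz analyses treat particular mechanisms. Kim et al. (2021) introduce L2 attention and bound its constant by $O(\sqrt n\log n)$. Castin et al. (2024) prove that $\sqrt n$ is the correct order for softmax on a ball, for $n$ up to an exponential in the squared radius. They also measure growth close to $n^{1/4}$ on natural text. That observation concerns typical inputs to softmax, and we claim no connection with our exponent.

Two-sided normalization is known to help. Pethick (2026) gives a length-independent bound for Sinkhorn heads, which contains an exponential factor. Divol et al. (2024) prove that exact entropic transport maps are Lipschitz in the target measure, with a constant polynomial in the radius and inverse temperature. Their result is the closest precedent for Theorem 4.2, although it does not address the number of iterations. Lapenna et al. (2026) suggest comparing the Lipschitz properties of Sinkhorn and softmax attention. We know of no earlier lower bound that covers all normalizations with a given number of passes.

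Our lower bound uses two ideas from distributed computing. Anonymous processors with identical neighborhoods behave identically (Angluin, 1980). Vertex classes of very different sizes can be made to look alike locally (Kuhn et al., 2016). The exponents in the approximation lower bounds of Kuhn et al. decay as the number of rounds grows, whereas our recursion keeps the exponent fixed for $o(\log n)$ rounds. Fleming and Yoshida (2024) argue in the opposite direction to ours, deducing locality bounds from sensitivity bounds. The instability of degree truncation is also a central issue in node differential privacy (Kasiviswanathan et al., 2013; Aden-Ali et al., 2026).

Our constructions also use familiar ingredients. Multiplicative growth from small weights is standard in distributed matching. The nonexpansiveness of convex gradient steps is a standard stability tool (Hardt et al., 2016). Penalizing previously attended keys appears in coverage and temporal attention (See et al., 2017; Paulus et al., 2018), where its purpose is to reduce repetition.

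## 6 Conclusion

For position-free, score-based rules that retrieve, under the conditions of Theorem 3.3, normalization determines the best worst-case regularity. The first two passes each halve the exponent of the Lipschitz constant, and any further fixed reduction takes $\Theta(\log n)$ passes. The sigmoid is useful here because it is bounded: combined with two reductions, it attains the $n^{1/4}$ barrier.

## Appendix A: Limitations

1. The results concern one attention head, in the worst case and in the Frobenius norm. We have not trained the proposed rules and make no claim about their accuracy.
2. The lower bounds choose queries and keys independently. They do not cover tied projections, or rules that use the coordinates of $Q$ and $K$ beyond scores and norms.
3. The lower bounds do not cover general position-dependent rules, including causal ones. Appendix E treats a restricted class of position-dependent rules.
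4. In polylogarithmic head dimension, our lower bounds require clipping.
5. We locate the transition at $\Theta(\log n)$ passes but do not determine the exponent within that window.

## Appendix B: Proof of the $n^{1/4}$ Barrier

The proof of Theorem 3.2 has four steps:

1. Realize bipartite graphs as attention inputs.
2. Show that, within one input, queries with isomorphic neighborhoods have equal outputs.
3. Build a recursive family of graphs.
4. Place the whole family in one input and expand the influence of a single match.

### B.1 Step (1): Graphs as Inputs

A *pattern* is a bipartite graph on $n$ queries and $n$ keys, with a label in $[-1,1]$ on each key. A *block* is a complete bipartite subgraph. To *isolate* a vertex is to delete all its edges.

**Lemma B.1.** *Assume (H$_t$). Suppose the edges of a pattern are partitioned into at most $n$ blocks, with each vertex in at most $\delta=t+2$ of them. Then there is an input such that:*

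- *all queries and keys have norm $R$;*
- *$v_j$ is the label of key $j$ times the first basis vector;*
- *the scores seen by the rule are $B$ on edges and $-B$ on non-edges.*

*The pattern obtained by isolating a vertex set $A$ has such an input within distance $2R\sqrt{|A|}$ of the first.*

*Proof.* Assign distinct unit vectors $u_\beta\in\mathbb R^{d-3}$ to the blocks. If $d\ge n+3$, take them orthonormal and set $\lambda=B$.

Otherwise the rule is clipped. Set $\lambda=2B$ and choose the vectors so that $|\langle u_\beta,u_{\beta'}\rangle|\le1/(4\delta^2)$ for $\beta\ne\beta'$. A family of $n$ such vectors exists. Indeed, by Hoeffding's inequality, two independent normalized sign vectors violate the bound with probability at most $2\exp(-(d-3)/(32\delta^4))\le2/n^2$, and there are fewer than $n^2/2$ pairs.

For each vertex $x$, let $w_x=\sum_{\beta\ni x}u_\beta$. For query $i$ and key $j$, define
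$$q_i=\sqrt\lambda\,(\sqrt2\,w_i,\ 1,\ *,\ 0),\qquad k_j=\sqrt\lambda\,(\sqrt2\,w_j,\ -1,\ 0,\ *).$$
Without the starred coordinate, the squared norm is at most $2B(2(\delta+\frac14)+1)=(4t+11)B\le R^2$. Choose that coordinate to make the norm exactly $R$.

We have $S_{ij}=\lambda(2\langle w_i,w_j\rangle-1)$. A query and a key share one block if they are adjacent and none otherwise. In the orthonormal case, $S_{ij}$ is therefore $B$ on edges and $-B$ elsewhere. In the other case, $\langle w_i,w_j\rangle$ is within $\frac14$ of the adjacency indicator. Hence $S_{ij}\ge B$ on edges and $S_{ij}\le-B$ elsewhere, and clipping gives $\pm B$.

To isolate $x$, replace $w_x$ by zero and adjust its starred coordinate. This moves one row by at most $2R$. ∎

We write $F(G)_i$ for the first coordinate of the output of query $i$ on such an input. It depends only on the pattern $G$.

### B.2 Step (2): Equal Neighborhoods Give Equal Outputs

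The *$s$-ball* of a vertex is the subgraph induced by the vertices within distance $s$, rooted at that vertex. All isomorphisms preserve labels and the distinction between queries and keys. Set $r=t+1$.

**Lemma B.2.** *Let $F$ be an extended $t$-pass rule. If queries $i$ and $i'$ of the same pattern $G$ have isomorphic $r$-balls, then $F(G)_i=F(G)_{i'}$.*

*Proof.* We show by induction that vertices with isomorphic $s$-balls have equal states after $s$ passes. For $s=0$, their norms and labels agree.

For $s\ge1$, the two vertices have equal previous states by induction. The isomorphism pairs their neighbors, and paired neighbors have isomorphic $(s-1)$-balls. The multisets of previous states over their neighbors therefore agree.

The multiset over non-neighbors is obtained by subtracting this multiset from that of the entire opposite side. Both vertices lie in the same pattern, so these also agree. Neighbors have score $B$ and non-neighbors have score $-B$, so pass $s$ receives the same arguments at both vertices. Taking $s=r$ proves the lemma. ∎

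### B.3 Step (3): Doubling and Reflection

A *piece* is a finite bipartite graph $X$ of queries and labeled keys, with a nonempty *boundary* $\partial X$ contained in one side. We use two operations.

- $2X$ consists of two disjoint copies of $X$. Its boundary is the union of their boundaries.
- If $\partial X$ and $\partial Y$ lie on opposite sides, $X*Y$ is the disjoint union of $X$ and $Y$ together with all edges between $\partial X$ and $\partial Y$. These edges form one new block. The boundary of $X*Y$ is $\partial Y$.

If $X'$ is a fresh copy of $X$, then, ignoring boundaries,
$$(2X)*Y\ \cong\ (X*Y)*X'. \tag{5}$$
Both sides consist of $Y$ joined along $\partial Y$ to two copies of $X$.

A *configuration* is a pair $(X,Y)$ with boundaries on opposite sides, together with a set $I$ of queries of $X$, called *probes*. Write $p=|\partial X|$ and $p'=|\partial Y|$. There are two initial configurations. In each, $X$ is a single query, which is the probe, and $Y$ is a single key. The key has label $+1$ in one and $-1$ in the other.

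A configuration has two children:

| Move | New pair | New probes | New $(p,p')$ |
|---|---|---|---|
| Doubling | $(2X,\ Y)$ | both copies of $I$ | $(2p,\ p')$ |
| Reflection | $(X*Y,\ X')$ | $I$ | $(p',\ p)$ |

Fix $m=2^\nu$ for an integer $\nu\ge0$. From each initial configuration, grow a binary tree using these moves. Stop a branch as soon as $p=m$ or the branch contains $r$ reflections.

**Lemma B.3.** *A configuration reached using $h$ reflections has the following properties.*

1. *Any two probes are related by an automorphism of $X$ that preserves $\partial X$.*
2. *$|I|=pp'$.*
3. *Every probe is at distance at least $h$ from $\partial X$.*
4. *Every vertex of $X$ or $Y$ lies in at most $h$ blocks. Each of $X$, $Y$ and $X*Y$ has fewer blocks than vertices.*
5. *$|X|+|Y|\le2^{r+1}m^2$.*

*Each tree has at most $\binom{2\nu+r}{r}$ leaves.*

*Proof.* Properties 1–4 hold initially, and we check that both moves preserve them.

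For property 1, doubling adds the automorphism that swaps the two copies. Under reflection, an automorphism of $X$ preserving $\partial X$ extends to $X*Y$ by the identity on $Y$. Property 2 follows from the table.

For property 3, doubling preserves the distance. A path from a probe to $\partial Y$ in $X*Y$ must first reach $\partial X$, so reflection increases the distance.

For property 4, doubling leaves the number of blocks at each vertex unchanged, and a join adds at most one. A join has at most $(|X|-1)+(|Y|-1)+1$ blocks in total, and $2X$ has at most $2|X|-2$.

Along any branch, $p$ and $p'$ are powers of two that are at most $m$. Their product is $2$ raised to the number of doublings. A branch therefore has at most $2\nu$ doublings and at most $r$ reflections. Either move changes $|X|+|Y|$ to $2|X|+|Y|$, which at most doubles it. This gives property 5.

Finally, extend the sequence of moves leading to each leaf to a word with exactly $2\nu$ doublings and $r$ reflections. No leaf's sequence is a prefix of another's, so distinct leaves give distinct words. ∎

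### B.4 Step (4): Expanding the Influence of a Match

Let $L=\mathrm{Lip}(F)$, which we may assume finite, and let $M=\binom{\ell+r}{r}$. Since $r\le\ell$, we have $2^r\le\binom{2r}r\le M$.

Changing the label of an isolated match from $+1$ to $-1$ moves the input by $2$ and the output by at least $1$. Thus $L\ge\frac12$, which proves the theorem when $n<16M^2$.

Otherwise, let $m=2^\nu$ be the largest power of two with $16M^2m^2\le n$. Then
$$m>\frac{\sqrt n}{8M},\qquad 2\nu\le\ell. \tag{6}$$
Each tree has at most $M$ leaves and fewer than $2M$ configurations.

**The input.** For every configuration in both trees, take one copy of $X$ and a separate copy of $X*Y$. Their disjoint union has at most
$$2\cdot2M\cdot2\cdot2^{r+1}m^2\le16M^2m^2\le n$$
vertices. Add isolated queries and isolated keys of label zero to obtain a pattern $G$. By Lemma B.3(4), $G$ has at most $n$ blocks, and each vertex lies in at most $r+1=t+2$ of them. Lemma B.1 therefore applies.

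By Lemmas B.2 and B.3(1), $F(G)$ is constant on the probes of each copy. Denote these constants by $f(X)$ and $f(X*Y)$, and put
$$\Delta(X,Y)=f(X*Y)-f(X).$$

**Internal configurations.** Probes with isomorphic rooted components have equal outputs by Lemma B.2. Hence $f(2X)=f(X)$, and $f(X*Y)$ is the same for a configuration and for its reflection child. By (5), we also have $f((2X)*Y)=f((X*Y)*X')$. Subtracting gives
$$\Delta(X,Y)=\Delta(2X,Y)-\Delta(X*Y,X'). \tag{7}$$

**Leaves with $r$ reflections.** By Lemma B.3(3), every vertex of $Y$ is at distance at least $r+1$ from the probes in $X*Y$. A probe thus has the same $r$-ball in $X$ as in $X*Y$. Lemma B.2 gives $\Delta(X,Y)=0$.

**Leaves with $p=m$.** Form $G'$ from $G$ by isolating the $p'$ vertices of $\partial Y$ in this leaf's copy of $X*Y$. By Lemma B.1, the input moves by at most $2R\sqrt{p'}$.

The modification detaches $X$ from $Y$. In $G'$, the probes of the modified copy and those of the leaf's separate copy of $X$ therefore have isomorphic rooted components. By Lemma B.2 applied to $G'$, they all have one output $\zeta$. Each of the two copies has $mp'$ probes, so the Lipschitz bound gives
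$$mp'\Big(|f(X*Y)-\zeta|^2+|f(X)-\zeta|^2\Big)\le4L^2R^2p'.$$
The expression in parentheses is at least $\Delta(X,Y)^2/2$. Consequently,
$$|\Delta(X,Y)|\le\frac{\sqrt8\,LR}{\sqrt m}. \tag{8}$$

**Initial configurations.** Let $\Delta^+$ and $\Delta^-$ be the two initial values of $\Delta$. In both, $X$ is an isolated query, so the two values of $f(X)$ agree. In both, $X*Y$ is an isolated match. Retrieval gives $f(X*Y)\ge\frac12$ for label $+1$ and $f(X*Y)\le-\frac12$ for label $-1$. Thus $\Delta^+-\Delta^-\ge1$.

Expanding both terms by (7) down to the leaves and applying (8) gives
$$1\le\Delta^+-\Delta^-\le2M\,\frac{\sqrt8\,LR}{\sqrt m}. \tag{9}$$
Together with (6), this yields $L\ge n^{1/4}/(16RM^{3/2})$. ∎

## Appendix C: Lower Bounds for Zero and One Pass

We prove Proposition 3.1. Write $L=\mathrm{Lip}(F)$. Every pattern below has at most $n$ blocks and at most two blocks per vertex, so Lemma B.1 applies.

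**No pass.** Every edge has the same weight $\omega(B)$. Retrieval on a single edge of label $1$, with all other labels zero, gives $\omega(B)\ge\frac12$. On the complete bipartite pattern, change all labels from $0$ to $1$. The input moves by $\sqrt n$, and each of the $n$ outputs moves by at least $n/2$. Hence $L\ge n/2$.

**One pass.** On a pattern, the state of a row or column depends only on its degree. The weight of $(i,j)$ therefore has the form $\omega_1(\deg i,\deg j)$ on edges and $\omega_0(\deg i,\deg j)$ on non-edges. Put $g(a)=\omega_1(a,a)-\omega_0(a,a)$.

Let $N$ be the power of two in $(n/4,n/2]$. For a power of two $a\le N/2$, let $G_a$ contain $N/a$ disjoint copies of $K_{a,a}$. Give the keys label $+1$ in half of the copies and $-1$ in the rest. All other vertices are isolated, and the other keys have label zero. The labels sum to zero, so a query in a copy of label $\pm1$ outputs $\pm a\,g(a)$. Retrieval on $G_1$ gives $g(1)\ge\frac12$.

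For $a\le N/4$, join $a$ spare keys to all $N$ queries in the copies, and join $a$ spare queries to all $N$ keys in the copies. Vertices in the copies now have degree $2a$. The spare keys have label zero, so the outputs in the copies become $\pm a\,g(2a)$. Isolating the $2a$ spare vertices restores $G_a$. Therefore
$$a\,|g(2a)-g(a)|\sqrt N\le2RL\sqrt{2a}.$$
Summing over powers of two gives
$$|g(N/2)-g(1)|\le\frac{\sqrt8\,RL}{\sqrt N}\sum_{s\ge0}2^{-s/2}\le\frac{10RL}{\sqrt N}.$$

Setting all labels of $G_{N/2}$ to zero moves the input by $\sqrt N$ and makes the output zero. This gives $|g(N/2)|\le2L/N$. Hence $\frac12\le12RL/\sqrt N$, and $L\ge\sqrt n/(48R)$. ∎

## Appendix D: Regularity of the Sigmoid Variants

### D.1 Common Estimates

In addition to the rules of Sec. 4, we consider plain sigmoid attention and the *row-capped* rule $P_{ij}=W_{ij}/\max(1,\sum_kW_{ik})$.

**Retrieval.** At an isolated match, $W_{ij}\ge\mathrm{sigmoid}(\log8)=8/9$. The other entries of row $i$ sum to at most $ne^{-B}\le1/8$, and the same holds for column $j$. These facts remain true after clipping. Every rule considered has $0\le P\le W$, so it suffices to check that $P_{ij}\ge5/8$.

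- Plain sigmoid attention has $P_{ij}\ge8/9$. So does rule (3), by the last assertion of Theorem 4.2, proved in D.3.
- In rule (2), $D_{ij}\le9/8\le\sqrt n$, so this entry is not damped. Both (2) and the row-capped rule give $P_{ij}\ge(8/9)^2$.
- In rule (4), $c^i_j\ge-1/8$, so $P_{ij}\ge(8/9)^2e^{-1/8}>2/3$.

**Differentiation.** The input set is convex, so it suffices to bound $\|\dot F\|$ along a line segment traversed at unit speed. All quantities below are Lipschitz along the segment, and statements about derivatives hold almost everywhere.

Set $x_i=R\|\dot q_i\|$ and $y_j=R\|\dot k_j\|$. Then $\|x\|,\|y\|\le R$ and $\|\dot V\|\le1$. Clipping and the logarithm of the sigmoid are both 1-Lipschitz, so
$$\dot W_{ij}=W_{ij}\xi_{ij},\qquad|\xi_{ij}|\le x_i+y_j. \tag{10}$$
We take $\xi_{ij}=0$ on masked entries. Since $\|v_j\|\le1$,
$$\|\dot F\|\le\|P\|_2+\|\dot PV\|\le\|P\|_2+\Big\|\Big(\sum_j|\dot P_{ij}|\Big)_i\Big\|. \tag{11}$$
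We also use Schur's test: a nonnegative matrix with row sums at most $\rho$ and column sums at most $\kappa$ has spectral norm at most $\sqrt{\rho\kappa}$.

Suppose $P_{ij}=U_{ij}/Z_i$, where $Z_i=\max(1,\sum_kU_{ik})$ and $|\dot U_{ij}|\le U_{ij}g_{ij}$. Then $\dot P_{ij}=\dot U_{ij}/Z_i-P_{ij}\dot Z_i/Z_i$ and $|\dot Z_i|\le\sum_k|\dot U_{ik}|$. Since $\sum_jP_{ij}\le1$,
$$\sum_j|\dot P_{ij}|\le2\sum_jP_{ij}g_{ij}. \tag{12}$$

**Lemma D.1.** *Sigmoid attention has Lipschitz constant at most $3Rn$. The row-capped rule has Lipschitz constant at most $5R\sqrt n$.*

*Proof.* For $P=W$, all row and column sums are at most $n$. Equations (10) and (11) give $\|\dot F\|\le n+n\|x\|+n\|y\|$. For the row-capped rule, $\|P\|_2\le\sqrt n$. Equations (10)–(12) give $\|\dot F\|\le\sqrt n+2\|x\|+2\sqrt n\|y\|$. ∎

### D.2 Proof of Theorem 4.1

In both versions, $D_{ij}\ge\sum_{l\le i}W_{lj}$. The function $u\mapsto\min(1,n/u^2)$ is nonincreasing, so
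$$\sum_iU_{ij}\le\int_0^\infty\min(1,n/u^2)\,du=2\sqrt n .$$
Since $P\le U$ and the row sums of $P$ are at most one, $\|P\|_2\le\sqrt2\,n^{1/4}$.

The damping factor is constant where $D_{ij}<\sqrt n$. Where $D_{ij}\ge\sqrt n$, Jensen's inequality and $W\le1$ give
$$\frac{|\dot D_{ij}|}{D_{ij}}\le y_j+\sum_l\frac{W_{lj}}{D_{ij}}x_l\le y_j+\Big(\sum_l\frac{W_{lj}}{D_{ij}}x_l^2\Big)^{1/2}\le y_j+Rn^{-1/4}.$$
Here $l$ ranges over the indices that define $D_{ij}$. Thus (12) holds with $g_{ij}=x_i+3y_j+2Rn^{-1/4}$. By (11),
$$\|\dot F\|\le\sqrt2\,n^{1/4}+2\big(R+3\sqrt2\,Rn^{1/4}+2Rn^{1/4}\big)\le16R\,n^{1/4}.$$
This proves the theorem. ∎

### D.3 Proof of Theorem 4.2

**Masses stay bounded.** Initially $P=W/n$, so all row and column sums are at most $1$. In one step, each coordinate of $z$ increases by at most $\frac12$. The coordinate of a row or column of mass $u$ changes by at most $(2-u)/4$ in the positive direction. Its new mass is therefore at most
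$$u\exp\Big(\frac{2-u}4+\frac12\Big)=ue^{1-u/4}\le4 .$$
All masses are thus at most $4$ at every step, and $\|P(z^s)\|_2\le4$.

**Light rows and columns are restored.** Since $z^s\le0$, we have $P(z^s)\le W$. If a row or column of $W$ sums to at most $3/2$, its coordinate increases by at least $1/8$ per step until it reaches zero, and then stays there. As $T/8\ge\frac12\log n$, that coordinate of $z^T$ is zero. This proves the last assertion of the theorem.

**Perturbations grow at most linearly.** Fix a step $s$ and write $P=P(z^s)$. The derivative of the mass vector is $H\dot z^s+\eta$, where
$$H=\begin{pmatrix}\mathrm{diag}(P\mathbf 1)&P\\P^\top&\mathrm{diag}(P^\top\mathbf 1)\end{pmatrix}$$
and $\eta$ lists the row and column sums of $(P_{ij}\xi_{ij})$. By (10), each half of $\eta$ has norm at most $4\|x\|+4\|y\|\le8R$. Hence $\|\eta\|\le8\sqrt2R$.

For $w=(u,u')\in\mathbb R^{2n}$,
$$0\le w^\top Hw=\sum_{ij}P_{ij}(u_i+u_j')^2\le8\|w\|^2 .$$
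It follows that $\|\mathrm{Id}-H/4\|_2\le1$. Taking a minimum with zero does not increase the absolute derivative of any coordinate, so
$$\|\dot z^{s+1}\|\le\|(\mathrm{Id}-H/4)\dot z^s\|+\|\eta\|/4\le\|\dot z^s\|+2\sqrt2R .$$
Since $\dot z^0=0$, the final vector $z^T=(a,c)$ satisfies $\|\dot a\|+\|\dot c\|\le4RT$.

The final weights satisfy $|\dot P_{ij}|\le P_{ij}(x_i+y_j+|\dot a_i|+|\dot c_j|)$. By (11),
$$\|\dot F\|\le4+4(2R+4RT)\le16R(T+1).$$
This proves the theorem. ∎

### D.4 Proof of Theorem 4.3

**Column sums.** Suppose key $j$ has received total weight $u=-c_j^i$. Its next weight $w=P_{ij}$ satisfies $w\le e^{-u}\le1$. Therefore $e^{u+w}\le e^u(1+2w)\le e^u+2$. Every column sum is thus at most $\kappa=\log(2n+1)$, and $\|P\|_2\le\sqrt\kappa$.

**An energy inequality.** Write $P_i$ and $\xi_i$ for the $i$-th rows of $P$ and $\xi$, viewed as column vectors. Set $\theta_i=\dot c^i+\xi_i$. Then $\dot P_i=H_i\theta_i$, where
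$$H_i=\begin{cases}\mathrm{diag}(P_i)&\text{if }\sum_kU_{ik}\le1,\\ \mathrm{diag}(P_i)-P_iP_i^\top&\text{otherwise.}\end{cases}$$
The formula is also valid almost everywhere on the set where $\sum_kU_{ik}=1$, since the denominator in (4) is at its minimum there. In both cases $0\preceq H_i\preceq\mathrm{diag}(P_i)\preceq\mathrm{Id}$.

From $\dot c^{i+1}=\dot c^i-H_i\theta_i$ and $H_i^2\preceq H_i$, we obtain
$$\|\dot c^{i+1}\|^2\le\|\dot c^i\|^2-\theta_i^\top H_i\theta_i+2\xi_i^\top H_i\theta_i .$$
Let $E=\sum_i\theta_i^\top H_i\theta_i$. Sum over $i$, use $\dot c^1=0$, and apply Cauchy–Schwarz:
$$E\le2\sqrt E\,\Big(\sum_i\xi_i^\top H_i\xi_i\Big)^{1/2}.$$
By (10) and the bounds on the row and column sums,
$$\sqrt E\le2\Big(\sum_{ij}P_{ij}(x_i+y_j)^2\Big)^{1/2}\le2R(1+\sqrt\kappa).$$

**The output.** For any unit vector $w\in\mathbb R^{d_v}$, we have $(Vw)^\top H_i(Vw)\le\sum_jP_{ij}\le1$. Cauchy–Schwarz then gives $\|V^\top\dot P_i\|^2\le\theta_i^\top H_i\theta_i$. Hence $\|\dot PV\|\le\sqrt E$, and (11) yields
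$$\|\dot F\|\le\sqrt\kappa+2R(1+\sqrt\kappa)\le5R\sqrt\kappa .$$
This proves the theorem. ∎

## Appendix E: Two Extensions of the Lower Bound

### E.1 Retrieval on Perfect Matchings Only

Definition 2.2 requires retrieval regardless of what the other tokens do. A polynomial barrier remains if retrieval is required only when every query has an isolated match.

**Proposition E.1.** *Let $t=o(\log n)$ and $R\le(\log n)^{O(1)}$, and assume (H$_t$). Suppose an extended $t$-pass rule satisfies the retrieval inequality on all inputs in which every query has an isolated match. Then its Lipschitz constant $L$ is at least $n^{1/6-o(1)}$.*

*Proof.* Let $n$ be large and put $n'=\lfloor n^{2/3}\rfloor$. Build the pattern of B.4 on $n'$ queries and $n'$ keys, keeping $M=n^{o(1)}$ and choosing $m$ with $n'$ in place of $n$. Match the remaining vertices in pairs, using each of the labels $\pm1$ at least $n/4$ times. Call the resulting pattern $G$. By Lemma B.2, all its isolated matches of label $\pm1$ have a common output $f^\pm$.

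Now replace the first part by a perfect matching as well. In Lemma B.1, keep the same block vectors for the unchanged pairs. At most $n'$ rows of each of $Q,K,V$ change, so the input moves by at most $4R\sqrt{n'}$. Retrieval holds on the new input. Comparing outputs on the unchanged pairs gives
$$\pm f^\pm\ge\tfrac12-8RL\sqrt{n'/n}.$$
Thus either $L\ge\sqrt{n/n'}/(32R)$, or $\Delta^+-\Delta^-=f^+-f^-\ge\frac12$. In the second case, the right-hand inequality in (9) gives $L\ge(n')^{1/4}/(32RM^{3/2})$. Both bounds are $n^{1/6-o(1)}$. ∎

We do not know whether the exponent $1/6$ is optimal.

### E.2 Position-Dependent Rules that Ignore Non-Matches

**Proposition E.2.** *Let $t<\ell$ and assume (H$_t$). Let $F$ be a function of the scores and values that retrieves. Suppose that, on patterns, $F_i$ is determined by the $(t+1)$-ball of query $i$ together with the positions of the vertices in that ball. Then $F$ satisfies the bound of Theorem 3.2.*

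*Proof.* For independent uniform permutation matrices $\Pi$ and $\Pi'$, define
$$\bar F(Q,K,V)=\mathbb E\big[\Pi^{-1}F(\Pi Q,\Pi'K,\Pi'V)\big].$$
By convexity of the norm, $\bar F$ retrieves and $\mathrm{Lip}(\bar F)\le\mathrm{Lip}(F)$. Isomorphic balls have the same distribution once their positions are assigned at random, so $\bar F$ satisfies the conclusion of Lemma B.2. Section B.4 uses only that conclusion, retrieval, and the Lipschitz bound. It therefore applies to $\bar F$. ∎
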